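# Exact rate of degeneracy and cutoff for data augmentation in the cumulative probit model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the cumulative probit model with $c$ categories, Kamatani proved that the data augmentation (DA) procedure is locally degenerate when $c\ge3$, and that its parameter-expanded version (PX-DA) is locally degenerate when $c\ge4$. We find the exact speed of both procedures in these cases. The dimension is fixed, the prior is standard normal, and the $n$ observations are i.i.d., with bounded non-degenerate covariates and positive conditional probabilities for all categories. Almost surely, the rescaled transition operator converges in operator norm to an Ornstein–Uhlenbeck semigroup, and the spectral gap is $(\lambda+o(1))/n$ with an explicit $\lambda$. From almost every fixed initial value, the total variation distance has a cutoff at $(2\lambda)^{-1}n\log n$ iterations, with window $n$ and a Gaussian profile. For $c\ge4$ the limiting rates of the two procedures interlace, so parameter expansion gains only a constant factor.

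**Mathematics Subject Classification.** 65C40, 62E20, 60J05.

*Keywords and phrases.* Markov chain Monte Carlo, cumulative probit model, spectral gap, cutoff.

## 1. Introduction

This paper determines how slowly two standard Markov chain Monte Carlo (MCMC) procedures converge for the cumulative probit model. They are the DA procedure of Albert and Chib [1] and the PX-DA procedure, which adds a random rescaling of the parameter [20, 21]. The slow movement of the cutpoints has long been observed in practice [6]. Kamatani [15, Props. 3.1 and 3.2] proved that both procedures are *locally degenerate*: for a suitable projection $\varphi$, the stationary chain satisfies
$$\sqrt n\,\{\varphi(\theta_1)-\varphi(\theta_0)\}=o_{\mathbb P}(1).\tag{1.1}$$
This holds for DA with $c\ge3$ categories and for PX-DA with $c\ge4$. It shows that a fixed number of iterations is useless, and [15, Sect. 4] raises the question of how many are needed.

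Several papers refine (1.1). An order of degeneracy is introduced in [13], and a hybrid remedy for cumulative link models is proposed in [14]. In [11] a sufficient order for the number of iterations is derived from a diffusion limit in a mixture model. That paper also records an Ornstein–Uhlenbeck limit, on the time scale $n$, for a simple probit model; see also [12]. Weak limits of this kind do not determine the spectral gap, which depends on the whole parameter space, or the burn-in from a fixed initial value.

Another approach bounds convergence rates directly. For binary probit regression, geometric ergodicity is proved in [24], and the dependence on sample size and dimension is studied in [3, 18, 23]. The bounds of [3] extend to the cumulative probit model with the cutpoints held fixed. Bernstein–von Mises asymptotics are used in [2] to obtain bounded mixing times for Gibbs samplers. The comparison theory of [9] orders DA and its sandwich versions, but does not give the size of the improvement.

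A third line of work proves cutoff for small random perturbations of a stable differential equation. It covers diffusions [5], density dependent jump processes [4], and chains with increments of order $1/n$ [10]. The form of our cutoff time and profile is familiar from these papers, but their theorems do not apply here. The regression coefficients move by at least the order $n^{-1/2}$ in one iteration, and the cutpoints alone do not form a Markov chain.

We work in fixed dimension, with the prior of [15] and under Assumption 2.1 below, which includes the setting of [15]. For DA with $c\ge3$ and PX-DA with $c\ge4$, we prove the following for almost every data sequence.

1. After localization, the $\lfloor nt\rfloor$-step transition operator converges in operator norm to an Ornstein–Uhlenbeck semigroup. Moreover, $n$ times the spectral gap tends to an explicit constant $\lambda>0$ (Theorem 4.1). This also gives the exact asymptotic mean squared error of stationary Monte Carlo averages (Corollary 4.2).
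2. From a fixed initial value $\theta$, the total variation distance to the posterior after $\lfloor n\log n/(2\lambda)+sn\rfloor$ iterations tends to
$$2\Phi\big(\tfrac12e^{-\lambda s}\,|W(\varphi(\theta))|_V\big)-1$$
(Theorem 4.5). Here $W$ is defined by an explicit differential equation, and $W(\varphi(\theta))\ne0$ for Lebesgue-almost every $\theta$.
3. For $c\ge4$, the constant $\lambda$ of PX-DA lies between the two smallest eigenvalues of the limiting drift matrix of DA (Corollary 4.3).

To our knowledge, neither the limit of the rescaled gap nor the cutoff was known for these procedures.

As an example, take a model with an intercept only and equally likely categories. For $c=3$, the DA procedure has gap asymptotic to $9/(4n)$ and cutoff at $\frac29n\log n$. For $c=4$, $n$ times the gap tends to about $1.26$ for DA and $5.23$ for PX-DA.

Section 2 defines the procedures and their limits. Section 3 studies the trajectories and the Dirichlet form; its key estimate, (3.7), controls the tails and the boundary of the parameter space. Section 4 proves the main results, and Section 5 comments on their scope. Likelihood estimates are collected in Appendix A.

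We write $\Phi$ and $\Phi'$ for the standard normal distribution function and density, and $\|\mu-\mu'\|_{\rm TV}=\sup_E|\mu(E)-\mu'(E)|$. The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$ and may change from line to line.

## 2. Cumulative probit model

### 2.1. Definition of the procedures

Fix $p\ge1$ and $c\ge3$, and put $d=p+c-2$. The parameter space is
$$\Theta=\{\theta=(\alpha,\beta):\ 0<\alpha_2<\dots<\alpha_{c-1},\ \beta\in\mathbb R^p\}\subset\mathbb R^d.$$
Set $\alpha_0=-\infty$, $\alpha_1=0$, $\alpha_c=\infty$ and $w_j=\alpha_j-\alpha_{j-1}$. An observation $(x,y)\in\mathbb R^p\times\{1,\dots,c\}$ has log-likelihood
$$\ell(\theta;x,y)=\log\{\Phi(\alpha_y+\beta^\top x)-\Phi(\alpha_{y-1}+\beta^\top x)\}.$$
The prior is $N(0,I)$ restricted to $\Theta$, and $\pi_n$ is the posterior given $(x^i,y^i)_{i\le n}$.

**Assumption 2.1.** The pairs $(x^i,y^i)$ are i.i.d. copies of $(x,y)$. The vector $x$ is bounded, $\Sigma=\mathbb E[xx^\top]$ is non-singular, and $\mathbb P(y=j\mid x)>0$ almost surely for every $j$.

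The model may be misspecified. Put $\Sigma_n=n^{-1}\sum_ix^i(x^i)^\top$ and
$$\chi(z,\theta)^2=\sum_{i=1}^n(z^i+\beta^\top x^i)^2+|\theta|^2 .$$
Let $\Pi_n$ be the law of $(z,\theta)$ with density proportional to $e^{-\chi^2/2}$ on the cone
$$\{\theta\in\Theta,\ \alpha_{y^i-1}<z^i\le\alpha_{y^i}\text{ for all }i\}.$$
Its $\theta$-marginal is $\pi_n$. The DA procedure alternates the two conditional laws of $\Pi_n$. Once every category has been observed, an iteration $\theta\mapsto\theta'$ is
$$\begin{cases}
z^i\mid\theta\sim N(-\beta^\top x^i,1)\text{ restricted to }(\alpha_{y^i-1},\alpha_{y^i}],\\
\alpha'_j\mid z\sim N(0,1)\text{ restricted to }[\max_{y^i=j}z^i,\ \min_{y^i=j+1}z^i),\\
\beta'\mid z\sim N\big(-(I+n\Sigma_n)^{-1}\sum_ix^iz^i,\ (I+n\Sigma_n)^{-1}\big).
\end{cases}\tag{2.1}$$
The PX-DA procedure then draws an independent $\chi'>0$, whose square is chi-square with $n+d$ degrees of freedom, and returns
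$$\gamma\theta',\qquad\gamma=\chi'/\chi(z,\theta').\tag{2.2}$$
These are (3.2) and (3.4) of [15], with the indices in the $\alpha$-step matched to the intervals above. Under $\Pi_n$, the radius $\chi$ has the law of $\chi'$ and is independent of the direction $(z,\theta)/\chi$. Thus (2.2) resamples the radius.

We write $P_n$ for the transition kernel of either procedure on $\Theta$. **Whenever PX-DA is considered, we assume $c\ge4$.** Reversibility of $P_n$ will not be used.

Let $L_n=n^{-1}\sum_i\ell(\cdot\,;x^i,y^i)$ and $L=\mathbb E\,\ell(\cdot\,;x,y)$. Let $q_i$ be the density of $z^i\mid\theta$, extended by continuity to the endpoints of its interval. For $2\le j\le c-1$ put
$$\rho^-_{n,j}(\theta)=\frac1n\sum_{y^i=j}q_i(\alpha_j),\qquad\rho^+_{n,j}(\theta)=\frac1n\sum_{y^i=j+1}q_i(\alpha_j),$$
and let $\rho_j^\pm(\theta)>0$ be their expectations. Note that $\partial L_n/\partial\alpha_j=\rho^-_{n,j}-\rho^+_{n,j}$. Throughout, $\delta_n=n^{-2/5}$.

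**Lemma 2.2.** *The function $L$ is smooth, with negative definite Hessian and compact superlevel sets in $\Theta$. Let $\theta^*$ be its maximizer, $H=-\nabla^2L(\theta^*)$ and $\nu=N(0,H^{-1})$. Almost surely, the following hold for large $n$.*

*(a) On compact subsets of $\Theta$, the differences $L_n-L$ and $\rho^\pm_{n,j}-\rho^\pm_j$, and their derivatives up to order three, are $O(\delta_n)$. Also $\Sigma_n-\Sigma=O(\delta_n)$, and each category contains at least $\kappa n$ observations.*

*(b) The maximizer $\hat\theta$ of $L_n$ satisfies $\hat\theta-\theta^*=O(\delta_n)$, and $L_n(\hat\theta)-L_n(\theta)\ge\kappa|\theta-\hat\theta|^2$ on all of $\Theta$.*

*(c) The posterior density $\tilde\pi_n$ of $h=\sqrt n(\theta-\hat\theta)$ converges to the density of $\nu$, locally uniformly and in $L^1$. Moreover $\tilde\pi_n\le C$, and $\tilde\pi_n(h)\ge\kappa e^{-C|h|^2}$ for $|h|\le\kappa\sqrt n$.*

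*(d) For every $\theta\in\Theta$, we have $|q_i-1/w_{y^i}|\le C(1+|\theta|)$ at each finite endpoint of the interval of $z^i$, where $1/\infty=0$.*

The proof is in Appendix A. From now on we fix such a data sequence and take $n$ large. Probabilities concerning the chain refer to the simulation only. We regard functions of $\theta$ also as functions of $h$.

At $\theta^*$ we have $\rho_j^-=\rho_j^+=:\rho_j$. If the model is correct, then $\theta^*$ is the true value, $H$ is the Fisher information, and $\rho_j=\mathbb E\,\Phi'(\alpha_j^*+\beta^{*\top}x)$.

### 2.2. Slow and fast coordinates

We split $\theta$ into a slow coordinate $a=\varphi(\theta)$, which is the projection used in [15], and a fast coordinate $b$:
$$\text{DA: }\ a=\alpha,\ \ b=\beta;\qquad\qquad\text{PX-DA: }\ a=(\alpha_j/\alpha_2)_{3\le j\le c-1},\ \ b=(\alpha_2,\beta).$$
In both cases $(a,b)$ is a smooth global chart, and $\theta$ is affine in $b$ for fixed $a$. We write $\theta=(a,b)$, $\theta^*=(a^*,b^*)$ and $\hat\theta=(\hat a,\hat b)$. The symbol $\nabla$ without a subscript refers to the original coordinates.

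Let $\Lambda(\theta)$ be the diagonal $d\times d$ matrix with entry $1/(\rho_j^-\rho_j^+)$ at the position of $\alpha_j$, and zero at the positions of $\beta$. Define
$$B=D\varphi(\theta^*),\qquad V=BH^{-1}B^\top,\qquad\Gamma=B\Lambda(\theta^*)B^\top,\qquad A=\tfrac12\Gamma V^{-1}.\tag{2.3}$$
The matrices $V$ and $\Gamma$ are positive definite, and $A$ is self-adjoint for the Euclidean norm $|a|_V=(a^\top V^{-1}a)^{1/2}$. Its eigenvalues are denoted by
$$0<\lambda=\lambda_1\le\lambda_2\le\cdots.$$

Let $\bar b(a)$ maximize $L(a,\cdot)$. It exists and is unique by Lemma 2.2, and it is smooth by the implicit function theorem. Put
$$\bar L(a)=L(a,\bar b(a)),\qquad u(\theta)=\tfrac12D\varphi(\theta)\Lambda(\theta)\nabla L(\theta),\qquad\bar u(a)=u(a,\bar b(a)).$$

**Lemma 2.3.** *The equation $\dot a=\bar u(a)$ has a flow $\psi_t$, $t\ge0$, which preserves the compact superlevel sets of $\bar L$. We have $D\bar u(a^*)=-A$, and the limit*
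$$W(a)=\lim_{t\to\infty}e^{\lambda t}\{\psi_t(a)-a^*\}\tag{2.4}$$
*exists uniformly on compact sets. The function $W$ is continuous, $AW=\lambda W$, and $W\neq0$ almost everywhere.*

*Proof.* At $(a,\bar b(a))$ we have $\nabla L=D\varphi^\top\nabla_a\bar L$. Hence
$$\bar u=\tfrac12(D\varphi\,\Lambda\,D\varphi^\top)\nabla_a\bar L,$$
and the matrix in parentheses is positive definite. The superlevel sets of $\bar L$ are the images of those of $L$, and $a^*$ is its only critical point. So $\bar L$ is a strict Lyapunov function, and $\psi_t\to a^*$ uniformly on compact sets. The Schur complement formula gives $\nabla_a^2\bar L(a^*)=-V^{-1}$, whence $D\bar u(a^*)=-A$.

Take a $|\cdot|_V$-ball around $a^*$ on which $\|D\bar u+A\|_V\le\lambda/4$. On this ball,
$$|\psi_t(a)-a^*|_V\le e^{-3\lambda t/4}|a-a^*|_V,\qquad\|D\psi_t(a)\|_V\le e^{-3\lambda t/4}.\tag{2.5}$$
The remainder $R(a)=\bar u(a)+A(a-a^*)$ is $O(|a-a^*|^2)$, and $DR(a)=O(|a-a^*|)$. Let $Q$ be the spectral projection of $A$ for $\lambda$. Variation of constants and dominated convergence give (2.4), uniformly on the ball, with
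$$W(a)=Q(a-a^*)+\int_0^\infty e^{\lambda t}QR(\psi_t(a))\,dt .$$
By (2.5) we may differentiate under the integral. Thus $W$ is $C^1$ and $DW(a^*)=Q\ne0$, so its zeros near $a^*$ lie in a hypersurface. The identity $W=e^{\lambda t}W\circ\psi_t$ extends the conclusions to all $a$, because $\psi_t$ is a diffeomorphism onto its image. □

The fast coordinate will follow the EM map of DA, or the PX-EM map [19] of PX-DA, at fixed $a$. Let $g=\nabla_\beta L$. Given $(x,y)$, draw $z$ as in (2.1) and put $\varepsilon=z+\beta^\top x$. By (A.1),
$$\mathbb E[x\varepsilon]=-g,\qquad\mathbb E[\varepsilon^2]=1-\theta^\top\nabla L.\tag{2.6}$$
Consequently
$$\sigma^2:=1-\theta^\top\nabla L-g^\top\Sigma^{-1}g=\mathbb E(\varepsilon+g^\top\Sigma^{-1}x)^2>0.$$
Define
$$T(\theta)=\beta+\Sigma^{-1}g\quad\text{(DA)},\qquad T(\theta)=\sigma^{-1}(\alpha_2,\ \beta+\Sigma^{-1}g)\quad\text{(PX-DA)},$$
and put $U(\theta)=\{\bar L(a)-L(\theta)\}^{1/2}$.

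**Lemma 2.4.** *The function $U$ is locally Lipschitz. On each compact $K\subset\Theta$ it is comparable to $|b-\bar b(a)|$, and there is $\eta<1$ such that $U(a,T(\theta))\le\eta U(\theta)$ on $K$.*

*Proof.* On compact sets, $L$ is strongly concave in $b$. This gives the comparability, and also $U\le C|\nabla_bL|$. The gradient of the smooth function $U^2$ vanishes on the graph of $\bar b$. Hence $|\nabla U^2|\le CU$ locally, and $U$ is locally Lipschitz.

Put $\beta''=\beta+\Sigma^{-1}g$. For $\gamma>0$,
$$e^{\ell(\gamma\alpha,\gamma\beta'';x,y)}=\int_{\alpha_{y-1}}^{\alpha_y}\gamma\,\Phi'\big(\gamma(z+\beta''^\top x)\big)\,dz.$$
Jensen's inequality for the conditional law of $z$ therefore yields
$$L(\gamma\alpha,\gamma\beta'')-L(\theta)\ge\log\gamma+\tfrac12(1-\gamma^2)\sigma^2+\tfrac12g^\top\Sigma^{-1}g .$$
For DA take $\gamma=1$. For PX-DA take $\gamma=1/\sigma$; the right-hand side is then at least $\kappa\{(\sigma^2-1)^2+|g|^2\}$ on $K$. In this case $\nabla_bL=((\theta^\top\nabla L-\beta^\top g)/\alpha_2,\ g)$. So in both cases the increase of $L$ is at least $\kappa|\nabla_bL|^2\ge\kappa U^2$. □

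We write $u_n$ and $T_n$ for the versions of $u$ and $T$ built from $L_n$, $\rho^\pm_{n,j}$ and $\Sigma_n$. On compact sets they differ from $u$ and $T$ by $O(\delta_n)$ in $C^2$. They satisfy
$$u_n(\hat\theta)=0,\qquad T_n(\hat\theta)=\hat b.\tag{2.7}$$

## 3. Properties of the procedures

### 3.1. One iteration

**Lemma 3.1.** *Let $K\subset\Theta$ be compact, and let $(a_+,b_+)$ be the result of one iteration from $\theta=(a,b)\in K$. There are centred random vectors $\zeta,\xi$ with $\mathbb E|\zeta|^4\le Cn^{-4}$ and $\mathbb E|\xi|^2\le C/n$ such that, outside an event of probability $Cn^{-2}$,*
$$\begin{aligned}a_+&=a+n^{-1}u_n(\theta)+\zeta+O(\delta_n^2/n),&\qquad|\zeta|&\le C\delta_n^2,\\ b_+&=T_n(\theta)+\xi+O(\delta_n^2),&|\xi|&\le C\delta_n.\end{aligned}\tag{3.1}$$
*The constants are uniform on $K$. If $\theta\to\theta^*$ as $n\to\infty$, then $n^2\mathbb E[\zeta\zeta^\top]\to\Gamma$.*

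*Proof.* We begin with the cutpoints. Let
$$X_j^-=\alpha_j-\max_{y^i=j}z^i,\qquad X_j^+=\min_{y^i=j+1}z^i-\alpha_j,\qquad X_j=X_j^-+X_j^+.$$
If $y^i\in\{j,j+1\}$, then $|z^i-\alpha_j|$ has a log-concave density. The logarithm of its survival function is therefore concave, with slope $-q_i(\alpha_j)$ at zero. Its second derivative is bounded on some interval $[0,s_0]$, uniformly on $K$. Multiplying over $i$, we obtain
$$e^{-\rho^\pm_{n,j}t}(1-Ct^2/n)\le\mathbb P(nX_j^\pm>t)\le e^{-\rho^\pm_{n,j}t}\qquad(t\ge0).\tag{3.2}$$
The lower bound is trivial for $t>s_0n$. Thus all moments of $nX_j^\pm$ are bounded, and $\mathbb E[nX_j^\pm]=1/\rho^\pm_{n,j}+O(1/n)$.

Given $z$, the increments $\Delta_j=\alpha_j'-\alpha_j$ are independent and lie in $[-X_j^-,X_j^+]$. When $X_j\le1$, their densities are $X_j^{-1}(1+O(X_j))$. Hence, for all values of $X_j$,
$$\begin{aligned}\mathbb E[\Delta_j\mid z]&=\tfrac12(X_j^+-X_j^-)+O(X_j^2),\\ \mathbb E[\Delta_j^2\mid z]&=\tfrac13\{(X_j^+)^2-X_j^+X_j^-+(X_j^-)^2\}+O(X_j^3).\end{aligned}\tag{3.3}$$
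In particular,
$$\mathbb E\Delta_j=\frac{\rho^-_{n,j}-\rho^+_{n,j}}{2n\rho^-_{n,j}\rho^+_{n,j}}+O(n^{-2}).$$
For both procedures $a_+=\varphi(\theta')$, which depends on $\alpha'$ only. Put $\zeta=D_\alpha\varphi(\theta)(\Delta-\mathbb E\Delta)$. By (3.2), $|\Delta|\le n^{-9/10}$ with probability at least $1-Cn^{-2}$. Taylor's formula then gives the first line of (3.1).

Suppose that $\theta\to\theta^*$, and fix $t_j^\pm\ge0$. The event that $nX_j^\pm>t_j^\pm$ for all $j$ and both signs requires each $z^i$ to avoid at most two disjoint intervals of length $O(1/n)$. By independence of the $z^i$, its probability tends to $\exp\{-\sum_j\rho_j(t_j^-+t_j^+)\}$. So the $nX_j^\pm$ converge, with all moments, to independent exponential variables of rates $\rho_j$. By (3.3),
$$n^2\operatorname{Cov}(\Delta)\to\operatorname{diag}\Big(\frac{2-1+2}{3\rho_j^2}\Big)=\operatorname{diag}(\rho_j^{-2}).$$
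This proves the last assertion.

For the fast coordinate, let $\varepsilon^i=z^i+\beta^\top x^i$ and
$$\Xi_1=\frac1n\sum_ix^i\varepsilon^i,\qquad\Xi_2=\frac1n\sum_i(\varepsilon^i)^2,\qquad\Xi_3\sim N(0,I/n),\qquad\Xi_4=\frac{\chi'^2}n,$$
where $\Xi_3$ generates the noise in the $\beta$-step. Rosenthal's inequality gives $\mathbb E|\Xi-\mathbb E\Xi|^{20}\le Cn^{-10}$. Hence $|\Xi-\mathbb E\Xi|\le\delta_n$ with probability at least $1-Cn^{-2}$. On this event and the previous one, $\alpha_2'=\alpha_2+O(\delta_n^2)$ and
$$\beta'-\beta=-\Sigma_n^{-1}\Xi_1+\Sigma_n^{-1/2}\Xi_3+O(1/n),$$
$$\Xi_4/\gamma^2=\Xi_2+2(\beta'-\beta)^\top\Xi_1+(\beta'-\beta)^\top\Sigma_n(\beta'-\beta)+O(1/n).$$
By the empirical version of (2.6), the last expression equals $\sigma^2+O(\delta_n)$, so it is bounded away from zero. Up to $O(\delta_n^2)$, therefore, $b_+$ is a function of $\Xi$ with bounded first and second derivatives, whose value at $\mathbb E\Xi$ is $T_n(\theta)+O(1/n)$. Take $\xi$ to be the linear term of its Taylor expansion at $\mathbb E\Xi$. □

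### 3.2. Trajectories

Write $\theta_m=(a_m,b_m)$ for the chain and $h_m=\sqrt n(\theta_m-\hat\theta)$. Let $\zeta_m,\xi_m$ be the variables of Lemma 3.1 for the $m$th iteration, and put $N_n=\lfloor n\log^2n\rfloor$.

**Lemma 3.2.** *Let $K_0\subset\Theta$ be compact. There are $C$ and $\eta<1$ such that, for each $\theta_0\in K_0$, the following holds with probability at least $1-n^{-1/6}$. Up to time $N_n$ the chain stays in a fixed compact set, satisfies (3.1) at each iteration, and obeys*
$$|a_m-\psi_{m/n}(a_0)|\le C\delta_n,\qquad|b_m-\bar b(a_m)|\le C\{\delta_n+\eta^m|b_0-\bar b(a_0)|\}.$$

*Proof.* Choose a superlevel set $\mathcal A_0$ of $\bar L$ containing $\varphi(K_0)$, and a compact neighbourhood $\mathcal A_1\subset\varphi(\Theta)$ of it. The set
$$K=\{\theta:\ a\in\mathcal A_1,\ U(\theta)\le1+\max\nolimits_{K_0}U\}$$
is compact. Let $\tau$ be the exit time from $K$, and let $Z_m=\sum_{k\le m\wedge\tau}\zeta_k$. Consider the event that (3.1) holds for the first $\tau\wedge N_n$ iterations and $\max_{m\le N_n}|Z_m|\le\delta_n$. By Lemma 3.1 and Doob's inequality, its complement has probability at most $CN_nn^{-2}\delta_n^{-2}\le n^{-1/6}$. We work on this event, at times $m\le\tau\wedge N_n$.

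Each iteration ends within $C\delta_n$ of $(a,T(\theta))$, where $\theta$ is its starting point. By Lemma 2.4,
$$U(\theta_m)\le\eta^mU(\theta_0)+C\delta_n.$$
This gives the second bound. It also shows that $\tilde a_m=a_m-Z_m$ satisfies
$$\tilde a_{m+1}=\tilde a_m+n^{-1}\{\bar u(\tilde a_m)+O(\delta_n+\eta^m)\}.$$
The sequence $\psi_{m/n}(a_0)$ satisfies the same recursion with error $O(1/n)$ inside the braces.

Let $D_m=|\tilde a_m-\psi_{m/n}(a_0)|_V$. Choose $t_0$ so that, for $t\ge t_0$, the set $\psi_t(\mathcal A_0)$ lies in the ball concentric with that of (2.5) and of half its radius. Gronwall's inequality gives $D_m\le C\delta_n$ up to time $\lceil nt_0\rceil$. On the ball of (2.5), the map $a\mapsto a+\bar u(a)/n$ is Lipschitz with constant $1-\lambda/(2n)$. At later times, induction therefore gives
$$D_{m+1}\le\Big(1-\frac{\lambda}{2n}\Big)D_m+\frac{C\delta_n}n,$$
and $D_m\le C\delta_n$ throughout. The bounds on $D_m$ and $U(\theta_m)$ exclude $\tau\le N_n$. □

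Put $V_t=V-e^{-At}Ve^{-A^\top t}$ and $V_\infty=V$.

**Proposition 3.3.** *Suppose that $|\theta_0-\hat\theta|\le C_1n^{-1/3}$ for a fixed $C_1$. Uniformly in such $\theta_0$:*

*(a) For $m\le N_n$ and $R>0$,*
$$\mathbb P(|h_m|>R)\le CR^{-2}\big(1+e^{-2\lambda m/n}|h_0|^2\big)+n^{-1/6}.$$

*(b) If $m_n\le N_n$ and $m_n/n\to t\in(0,\infty]$, then $Bh_{m_n}-e^{-Am_n/n}Bh_0\Rightarrow N(0,V_t)$.*

*Proof.* On the event of Lemma 3.2, (2.5) gives $|\theta_m-\hat\theta|\le Cn^{-1/3}$ for all $m\le N_n$. Replace $\zeta_{m+1}$ and $\xi_{m+1}$ by zero from the first $m$ at which this bound fails. They remain martingale differences. The expansions below hold on the event of Lemma 3.2.

Let $u_a,u_b,T_a,T_b$ be the partial derivatives of $u$ and $T$ at $\theta^*$, and let $\bar b'=D\bar b(a^*)$. Differentiating $T(a,\bar b(a))=\bar b(a)$ and the definition of $\bar u$ gives
$$T_a+T_b\bar b'=\bar b',\qquad u_a+u_b\bar b'=-A.$$
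Iterating Lemma 2.4 at $a=a^*$ gives $\|T_b^k\|\le C\eta^k$.

Put $v_m=a_m-\hat a$ and $\tilde b_m=b_m-\hat b-\bar b'v_m$. By (2.7), (3.1) and Taylor's formula,
$$\begin{aligned}\tilde b_{m+1}&=T_b\tilde b_m+\xi_{m+1}+O(n^{-2/3}),\\ v_{m+1}&=v_m+n^{-1}(-Av_m+u_b\tilde b_m)+\zeta_{m+1}+O(n^{-5/3}).\end{aligned}\tag{3.4}$$
We remove the term $u_b\tilde b_m$ by a corrector, as is usual in stochastic averaging [17]. Let $G=u_b(I-T_b)^{-1}$ and $\tilde v_m=v_m+n^{-1}G\tilde b_m$. Then
$$\tilde v_{m+1}=(I-A/n)\tilde v_m+\zeta_{m+1}+n^{-1}G\xi_{m+1}+O(n^{-5/3}).$$
We have $\sqrt n\,\tilde v_m=Bh_m+O(n^{-1/6})$ and $\sum_k\|(I-A/n)^k\|\le Cn$. Also $(I-A/n)^m=e^{-Am/n}+O(1/n)$ uniformly in $m$. Therefore
$$Bh_m=e^{-Am/n}Bh_0+\sqrt n\sum_{k=1}^m(I-A/n)^{m-k}\big(\zeta_k+n^{-1}G\xi_k\big)+O(n^{-1/6}).\tag{3.5}$$

The $\zeta$-part of this sum has bounded second moment, and the $\xi$-part has second moment $O(1/n)$. Solving the first recursion in (3.4) shows that $\sqrt n|\tilde b_m|$ is at most $C\eta^m|h_0|$ plus a variable with bounded second moment. Since $|h_m|\le C\sqrt n(|v_m|+|\tilde b_m|)$, Chebyshev's inequality proves (a).

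At $m=m_n$, the conditional covariances of the terms in the $\zeta$-part sum, by Lemma 3.1, to a matrix that converges in probability to
$$\int_0^te^{-As}\Gamma e^{-A^\top s}\,ds=V_t.$$
Here we used $AV+VA^\top=\Gamma$. The fourth moments of these terms sum to $O(1/n)$. These two conditions give the limit $N(0,V_t)$ by the martingale central limit theorem [8, Chap. 3]. The argument applies to every admissible sequence of initial values, so the convergence is uniform. □

### 3.3. The Dirichlet form

Write $\|\cdot\|$ for the norm of $L^2(\Pi_n)$, and view $L^2(\pi_n)$ as a subspace. Let $\mathsf E_\theta$ and $\mathsf E_z$ be the conditional expectations given $\theta$ and given $z$. Let $\mathsf E_\circ$ be the identity for DA, and the conditional expectation given $(z,\theta)/\chi$ for PX-DA. For $f\in L^2(\pi_n)$,
$$P_nf=\mathsf E_\theta\mathsf E_z\mathsf E_\circ f,\qquad P_n^*f=\mathsf E_\theta\mathsf E_\circ\mathsf E_zf.$$
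Put
$$\mathcal E(f)=\|f-\mathsf E_zf\|^2,\qquad\mathcal D(f)=\|f\|^2-\|P_n^*f\|^2.$$
Pythagoras' theorem gives $\mathcal D(f)\ge\mathcal E(f)+\|\mathsf E_zf-\mathsf E_\circ\mathsf E_zf\|^2$. In particular $\mathcal E\le\mathcal D$. For PX-DA, with $(z,\theta)\sim\Pi_n$ and $\gamma=\chi'/\chi(z,\theta)$, it also gives
$$\mathbb E\{f(\gamma\theta)-f(\theta)\}^2=2\|f-\mathsf E_\circ f\|^2\le2\|f-\mathsf E_\circ\mathsf E_zf\|^2\le4\mathcal D(f).\tag{3.6}$$

Fix versions of $f$ and $\mathsf E_zf$, and define
$$\mathsf e_f(\theta)=\int\{f(\theta)-\mathsf E_zf(z)\}^2\,\Pi_n(dz\mid\theta),\qquad\omega(\theta)=(1+|\theta|^2)^{1/2}+\sum_{j=2}^{c-1}\frac1{w_j}.$$
Then $\int\mathsf e_f\,d\pi_n=\mathcal E(f)$. The next lemma is a functional form of the overlap argument used in conductance bounds [18, 22].

**Lemma 3.4.** *There is $\kappa_0>0$ with the following property. If $\theta\in\Theta$, $|\alpha'-\alpha|\le\kappa_0/(n\omega(\theta))$ and $|\beta'-\beta|\le\kappa_0/\sqrt n$, then $\theta'\in\Theta$ and*
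$$\{f(\theta')-f(\theta)\}^2\le4\{\mathsf e_f(\theta)+\mathsf e_f(\theta')\}.$$

*Proof.* For small $\kappa_0$ the widths $w_j$ stay positive, so $\theta'\in\Theta$.

First change $\alpha$ to $\alpha'$. For a measure $\mu$ and intervals $I,I'$, the normalized restrictions of $\mu$ are at total variation distance at most $\mu(I\triangle I')/\mu(I)$. Within distance $1/\omega(\theta)$ of an endpoint, $\Phi'(z+\beta^\top x^i)$ changes by a bounded factor. By Lemma 2.2(d), the law of each $z^i$ thus changes by at most $C\omega(\theta)|\alpha'-\alpha|$. The law of $z$ changes by at most $C\kappa_0$.

Next change $\beta$ to $\beta'$. By (A.1), truncation of a unit-variance normal law to an interval does not increase its variance. So the Kullback–Leibler divergence between the two laws of $z$ is at most $\frac12\sum_i\{(\beta'-\beta)^\top x^i\}^2$. By Pinsker's inequality, the law of $z$ again changes by at most $C\kappa_0$.

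For small $\kappa_0$, the laws $\Pi_n(\cdot\mid\theta)$ and $\Pi_n(\cdot\mid\theta')$ therefore have a common part of mass at least $1/2$. Integrate
$$\{f(\theta')-f(\theta)\}^2\le2\{f(\theta)-\mathsf E_zf\}^2+2\{f(\theta')-\mathsf E_zf\}^2$$
against this common part. □

**Proposition 3.5.** *For all $f\in L^2(\pi_n)$,*
$$\int\min\{|h|,\sqrt n\}\,f^2\,d\pi_n\le C\{\|f\|^2+n\mathcal E(f)\}.\tag{3.7}$$
*Moreover, let $R\le\kappa\sqrt n$, let $s=(s_\alpha,s_\beta)\in\mathbb R^d$ with $|s|\le1$, and let $1\le k\le\sqrt n$. Then*
$$\int_{|h|\le R}\{f(h+s)-f(h)\}^2\,dh\le Ce^{CR^2}(1+n|s_\alpha|^2)\,\mathcal E(f),\tag{3.8}$$
$$\int_{|h|\le R}f^2\,d\pi_n\le Ce^{CR^2}\Big\{\frac n{k^2}\mathcal E(f)+k^d\Big(\int|f|\,d\pi_n\Big)^2\Big\}.\tag{3.9}$$

*Proof.* For (3.7) we construct a flow whose displacement is small enough for Lemma 3.4, and which increases posterior mass away from $\hat\theta$.

Let $r=|\theta-\hat\theta|$. Concavity and Lemma 2.2(b) give
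$$(\hat\theta-\theta)^\top\nabla L_n(\theta)\ge\kappa r^2.\tag{3.10}$$
Let $\mathbf w=(\alpha^*,0)\in\mathbb R^d$, a direction that widens every bounded interval. If $2\le y^i=j\le c-1$, then by Lemma 2.2(d),
$$\mathbf w^\top\nabla\ell(\theta;x^i,y^i)=\alpha_j^*q_i(\alpha_j)-\alpha_{j-1}^*q_i(\alpha_{j-1})\ge\frac{\alpha_j^*-\alpha^*_{j-1}}{w_j}-C(1+|\theta|).$$
For the two extreme categories, the derivative is at least $-C(1+|\theta|)$. Hence
$$\mathbf w^\top\nabla L_n(\theta)\ge\kappa\,\omega(\theta)-C(1+r).\tag{3.11}$$

For small constants $\kappa_1,\kappa_2>0$, define the smooth vector field
$$v(\theta)=\frac{\kappa_2}{n\omega(\theta)}\Big\{\frac{\hat\theta-\theta}{(r^2+1/n)^{1/2}}+\kappa_1\frac{r^2}{1+r^2}\,\mathbf w\Big\}.$$
Since $\omega\ge1$ and $|\nabla\omega|\le C\omega^2$, we have $|\operatorname{div}v|\le Cn^{-1/2}$. We also have $|v^\top\theta|\le C/n$. Now use (3.10), (3.11) and the inequalities
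$$\frac{r^2}{(r^2+1/n)^{1/2}}\ge r-n^{-1/2},\qquad\frac{r^2(1+r)}{1+r^2}\le2r.$$
As $\nabla\log\pi_n=n\nabla L_n-\theta$, they show that for small $\kappa_1$, on all of $\Theta$,
$$\operatorname{div}v+v^\top\nabla\log\pi_n\ge\kappa\Big(\frac r\omega+\frac{r^2}{1+r^2}\Big)-\frac C{\sqrt n}\ge\kappa\min\{r,1\}-\frac C{\sqrt n}.\tag{3.12}$$
The last step uses that $\omega$ is bounded when $r$ is small.

Let $F_t$ be the flow of $v$. Along it, $|\frac d{dt}\log\omega|\le C/n$. The sublevel sets of $\omega$ are compact in $\Theta$, so the flow is complete and $F_1$ is a diffeomorphism of $\Theta$. For small $\kappa_2$, Lemma 3.4 applies to every pair $\theta,F_1(\theta)$. By Liouville's formula, the image of $\pi_n$ under $F_1$ has $\pi_n$-density
$$j(\theta)=\exp\Big\{-\int_{-1}^0(\operatorname{div}v+v^\top\nabla\log\pi_n)(F_t\theta)\,dt\Big\}.$$
In unit time, $r$ changes by $O(1/n)$. So (3.12) gives $j\le1-\kappa\min\{r,1\}+Cn^{-1/2}\le2$. Lemma 3.4 now yields $\|f-f\circ F_1\|^2\le12\,\mathcal E(f)$. Therefore
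$$\int\big(\kappa\min\{r,1\}-Cn^{-1/2}\big)f^2\,d\pi_n\le\|f\|^2-\|f\circ F_1\|^2\le C\|f\|\,\mathcal E(f)^{1/2}.$$
Multiplication by $\sqrt n$ proves (3.7).

For (3.8), divide the shift $s$ into $l=\lceil C(1+\sqrt n|s_\alpha|)\rceil$ equal parts, each small enough for Lemma 3.4. By the Cauchy–Schwarz inequality, the left-hand side is at most $8l^2\int_{|h|\le R+1}\mathsf e_f\,dh$. Lemma 2.2(c) then gives (3.8).

Finally, let $f_{(k)}(h)$ be the Lebesgue average of $f$ over the ball of radius $1/k$ around $h$. By (3.8),
$$\int_{|h|\le R}(f-f_{(k)})^2\,dh\le Ce^{CR^2}nk^{-2}\mathcal E(f).\tag{3.13}$$
Young's inequality gives $\int_{|h|\le R}f_{(k)}^2\,dh\le Ck^d(\int_{|h|\le R+1}|f|\,dh)^2$. Together with Lemma 2.2(c), this proves (3.9). □

To compare different $n$, write $\nu(h)$ for the density of $\nu$ and define the isometry
$$J_n:L^2(\pi_n)\to L^2(\nu),\qquad J_nf(h)=f(\hat\theta+h/\sqrt n)\,\{\tilde\pi_n(h)/\nu(h)\}^{1/2},$$
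with value zero where $\hat\theta+h/\sqrt n\notin\Theta$. By Lemma 2.2(c),
$$J_nf_n\to f\ \text{ in }L^2(\nu)\quad\text{whenever }f_n(h)\to f(h)\text{ pointwise and boundedly.}\tag{3.14}$$
We call an element of $L^2(\nu)$ *slow* if it is a function of $Bh$.

**Proposition 3.6.** *If $\|f_n\|$ and $n\mathcal D(f_n)$ are bounded, then $(J_nf_n)$ is relatively compact in $L^2(\nu)$, and all its limit points are slow.*

*Proof.* The sequence $f_n$ is bounded in $L^2_{\rm loc}(dh)$. For fixed $k$, the averages $(f_n)_{(k)}$ are therefore relatively compact there. By (3.13), so is $(f_n)$. Pass to a subsequence with $f_n\to f$ in $L^2_{\rm loc}$. By (3.7),
$$\limsup_n\int_{|h|>R}(J_nf_n)^2\,d\nu\le C/R.$$
Hence $J_nf_n\to f$ in $L^2(\nu)$. Taking $s_\alpha=0$ in (3.8) shows that $f$ is invariant under shifts in the $\beta$-directions. This proves the claim for DA.

For PX-DA, the kernel of $B$ is spanned by the $\beta$-directions and $\theta^*$. In (3.6), the local coordinate of $\gamma\theta$ is $h+Z_n\theta$, where $Z_n=\sqrt n(\chi'-\chi)/\chi$. Both $\chi-\sqrt n$ and $\chi'-\sqrt n$ converge in law to $N(0,1/2)$. Along a further subsequence,
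$$(h,Z_n)\Rightarrow(h,Z),\qquad Z=Z'-Z'',$$
where $Z'\sim N(0,1/2)$ is independent of $(h,Z'')$. Both $h$ and $h+Z\theta^*$ have law $\nu$.

For bounded continuous $F$, (3.6) and (3.14) give
$$\big[\mathbb E\{F(h+Z\theta^*)-F(h)\}^2\big]^{1/2}\le\limsup_n\big\{2\|f_n-F\|+2\mathcal D(f_n)^{1/2}\big\}=2\|f-F\|_{L^2(\nu)}.$$
Letting $F\to f$ in $L^2(\nu)$, we get $f(h+Z\theta^*)=f(h)$ almost surely. The conditional law of $Z$ given $h$ has a positive density. So $f$ is also invariant under shifts in the direction $\theta^*$. □

## 4. Exact degeneracy results

### 4.1. Spectral gap

Let $Y_t$ be the Ornstein–Uhlenbeck process with drift $-AY$ and infinitesimal covariance $\Gamma$. Its transition law is $N(e^{-At}Y_0,V_t)$. For $f\in L^2(\nu)$ and $t>0$, put
$$\bar f(a)=\mathbb E_\nu[f\mid Bh=a],\qquad S_tf(h)=\mathbb E[\bar f(Y_t)\mid Y_0=Bh].$$
In a $|\cdot|_V$-orthonormal eigenbasis of $A$, the coordinates of $Y$ are independent one-dimensional Ornstein–Uhlenbeck processes with rates $\lambda_i$. By the Hermite expansion, $S_t$ is self-adjoint and compact. Its non-zero eigenvalues are $\exp(-t\sum_ik_i\lambda_i)$, with $k_i\in\{0,1,\dots\}$.

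Let $\operatorname{gap}(P_n)$ be one minus the spectral radius of $P_n$ on the mean-zero functions in $L^2(\pi_n)$.

**Theorem 4.1.** *Under Assumption 2.1, consider DA with $c\ge3$ or PX-DA with $c\ge4$. For almost every data sequence, if $m_n/n\to t\in(0,\infty)$, then*
$$\|J_nP_n^{m_n}J_n^*-S_t\|_{L^2(\nu)\to L^2(\nu)}\to0.$$
*Moreover,*
$$n\operatorname{gap}(P_n)\to\lambda=\min_{s\ne0}\frac{s^\top\Gamma s}{2\,s^\top Vs}.$$

*Proof.* We prove the convergence of the adjoints. Since $S_t$ is compact and the unit ball is weakly compact, it suffices to show the following along any subsequence: if $\|F_n\|\le1$ and $F_n\to F$ weakly in $L^2(\nu)$, then
$$F_{n,m_n}\to S_tF\ \text{ strongly},\qquad\text{where }F_{n,m}=J_n(P_n^*)^mJ_n^*F_n .$$

Let $k_n/n\to t'\in(0,\infty)$, and let $f$ be a bounded continuous function of $Bh$. Proposition 3.3(b) gives $P_n^{k_n}f(h)\to S_{t'}f(h)$ for each $h$. By (3.14),
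$$\langle F_{n,k_n},J_nf\rangle=\langle F_n,J_nP_n^{k_n}f\rangle\to\langle F,S_{t'}f\rangle.$$
Since $J_nf\to f$, a density argument gives
$$\langle F_{n,k_n},f\rangle\to\langle S_{t'}F,f\rangle\qquad\text{for every slow }f.\tag{4.1}$$

Fix $\epsilon\in(0,t)$. The numbers $\mathcal D((P_n^*)^mJ_n^*F_n)$, $m\ge0$, sum to at most one. Hence there is $k_n\in[m_n-\epsilon n,m_n]$ at which this number is at most $2/(\epsilon n)$. By Proposition 3.6, every subsequence has a further subsequence along which $k_n/n\to t'\in[t-\epsilon,t]$ and $F_{n,k_n}$ converges strongly to a slow function. By (4.1), that function is $S_{t'}F$.

The norm $\|F_{n,m}\|$ is non-increasing in $m$, so $\limsup_n\|F_{n,m_n}\|\le\|S_{t-\epsilon}F\|$. Letting $\epsilon\to0$ gives $\limsup_n\|F_{n,m_n}\|\le\|S_tF\|$. On the other hand, (4.1) gives $\langle F_{n,m_n},S_tF\rangle\to\|S_tF\|^2$. Together these imply strong convergence, which proves the first assertion.

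Write $\pi_n$ and $\nu$ also for the projections onto the constants. Since $J_n1\to1$,
$$J_n(P_n^n-\pi_n)J_n^*\to S_1-\nu\quad\text{in norm}.\tag{4.2}$$
The left-hand side has spectral radius $(1-\operatorname{gap}(P_n))^n$. The limit has norm $e^{-\lambda}$, and $e^{-\lambda}$ is an isolated eigenvalue. Every neighbourhood of an isolated eigenvalue meets the spectrum of all operators sufficiently close in norm [16, Chap. IV, §3]. Hence $(1-\operatorname{gap}(P_n))^n\to e^{-\lambda}$. □

For a bounded continuous function $f$ on $\mathbb R^d$, let
$$I_M^n(f)=\frac1M\sum_{m<M}f(h_m),\qquad I^n(f)=\int f\,\tilde\pi_n\,dh,\qquad c_f(t)=\operatorname{Cov}_\nu(f,S_tf).$$

**Corollary 4.2.** *In the setting of Theorem 4.1, let the chain be stationary. If $M_n/n\to\tau\in(0,\infty)$, then*
$$\mathbb E\{I^n_{M_n}(f)-I^n(f)\}^2\to\frac2{\tau^2}\int_0^\tau(\tau-t)\,c_f(t)\,dt .$$
*If $M_n/n\to\infty$, then*
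$$\frac{M_n}n\,\mathbb E\{I^n_{M_n}(f)-I^n(f)\}^2\to2\int_0^\infty c_f(t)\,dt .$$

*Proof.* Let $c_n(m)$ be the autocovariance of $f(h_m)$ at lag $m$. The mean squared error equals $M_n^{-2}\sum_{|m|<M_n}(M_n-|m|)c_n(|m|)$. By Theorem 4.1, $c_n(\lfloor nt\rfloor)\to c_f(t)$ for $t>0$. By (4.2), $|c_n(m)|\le Ce^{-\lambda m/(2n)}$. Apply dominated convergence. □

Both limits are positive when $f$ is a non-constant function of $Bh$. Next we compare the two procedures.

**Corollary 4.3.** *Under Assumption 2.1 with $c\ge4$, we have $\lambda_i^{\rm DA}\le\lambda_i^{\rm PX}\le\lambda_{i+1}^{\rm DA}$ for $1\le i\le c-3$. In particular, almost surely,*
$$\frac{\operatorname{gap}(P_n^{\rm PX})}{\operatorname{gap}(P_n^{\rm DA})}\to\frac{\lambda_1^{\rm PX}}{\lambda_1^{\rm DA}}\in\Big[1,\ \frac{\lambda_2^{\rm DA}}{\lambda_1^{\rm DA}}\Big].$$

*Proof.* Let $(H^{-1})_{\alpha\alpha}$ be the $\alpha$-block of $H^{-1}$. The $\lambda_i^{\rm DA}$ are the min-max values of the Rayleigh quotient
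$$\frac{\sum_js_j^2/\rho_j^2}{2\,s^\top(H^{-1})_{\alpha\alpha}\,s},\qquad s\in\mathbb R^{c-2}.\tag{4.3}$$
For PX-DA, the rows of $D_\alpha\varphi(\theta^*)$ form a basis of the hyperplane $s^\top\alpha^*=0$. So the $\lambda_i^{\rm PX}$ are the min-max values of (4.3) on this hyperplane. The Courant–Fischer theorem gives the interlacing, and Theorem 4.1 gives the limit. □

### 4.2. Cutoff

Proposition 3.3 gives only weak convergence of the slow coordinate. The next lemma turns this into a statement about the total variation distance of the whole parameter. It uses (3.9) as a Nash inequality, in the spirit of [7], and discards a little mass at each stage because (3.9) is only local.

**Lemma 4.4.** *Consider any sequence of initial laws. Let $t_0>0$ and $m_n\ge t_0n$. Suppose that $Bh_{m_n}\Rightarrow\mu$ and*
$$\mathbb P(|h_m|>R)\le C(R^{-2}+n^{-1/6})\qquad(R>0,\ \ m_n-t_0n\le m\le m_n).\tag{4.4}$$
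*Then $\|\mathcal L(\theta_{m_n})-\pi_n\|_{\rm TV}\to\|\mu-N(0,V)\|_{\rm TV}$.*

*Proof.* Call $f\ge0$ a *minorant at time $m$* if $f\pi_n\le\mathcal L(\theta_m)$, and call $1-\int f\,d\pi_n$ its *loss*. Then $P_n^*f$ is a minorant at time $m+1$, with the same loss and no larger norm. Fix $\epsilon>0$.

*Step 1: a polynomial bound.* At time $m^0=\lceil m_n-t_0n\rceil$, we have $|h|\le(\log n)^{1/2}$ with probability $1-o(1)$. For such $\theta$, Lemma 2.2(c) gives $\pi_n(\theta)\ge n^{-C}$. With respect to the $z$-marginal of $\Pi_n$, the law of $z\mid\theta$ has density $\Pi_n(\theta\mid z)/\pi_n(\theta)$.

By (3.2), all the $X_j$ exceed $n^{-2}$ with probability $1-O(1/n)$. On this event, (2.1) gives $\Pi_n(\theta\mid z)\le n^C$. So, after removal of mass $o(1)$, the law of $z$ has density at most $n^{C_0}$ for some $C_0$. The rest of the iteration maps the $z$-marginal of $\Pi_n$ to $\pi_n$. Thus at time $m^0+1$ there is a minorant $f\le n^{C_0}$ with loss $o(1)$. In particular $\|f\|^2\le n^{C_0}$.

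*Step 2: a bound free of $n$.* Put $\vartheta=\min\{1/(2d),1/(2C_0)\}\le1/4$, and let $M_*$ be a large constant. Suppose that a minorant satisfies $\|f\|^2\le M$, where $M_*\le M\le n^{C_0}$. Within the next $\lceil n/\log M\rceil$ iterations, one of its images $f'$ under powers of $P_n^*$ satisfies
$$n\mathcal E(f')\le n\mathcal D(f')\le M\log M.$$
Apply (3.9) with $k=M^\vartheta$ and $R^2=\kappa_3\log M$. If $\kappa_3$ is a small constant and $M_*$ is large, then
$$\|f'1_{\{|h|\le R\}}\|^2\le CM^{C\kappa_3}\big(M^{1-2\vartheta}\log M+M^{1/2}\big)\le M^{1-\vartheta}.$$
By (4.4), the truncation adds at most $C/\log M+Cn^{-1/6}$ to the loss.

Start with $M=n^{C_0}$, and repeat with $M^{1-\vartheta}$ in place of $M$ until $M<M_*$. There are $O(\log\log n)$ stages, and the sum of $1/\log M$ over them is at most $1/(\vartheta\log M_*)$. The total loss is thus at most $C/\log M_*+o(1)$, and the total time is at most $Cn/\log M_*+o(n)$. Choose $M_*$ so that these are below $\epsilon$ and $t_0n/3$, respectively. All times used then lie in the range of (4.4). We obtain a minorant at time $m_n-\lfloor t_0n/2\rfloor$ with squared norm at most $M_*$ and loss at most $\epsilon$.

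*Step 3: the limit.* Propagate this minorant to a minorant $f_n$ at time $m_n$. By Theorem 4.1 and the compactness of $S_{t_0/2}$, every subsequence has a further subsequence along which $J_nf_n$ converges to a slow function $F(Bh)$. Then $f_n\tilde\pi_n\to F(Bh)\nu$ in $L^1(dh)$.

Write $|\cdot|_1$ for the total mass norm of signed measures, and let $\nu_B=N(0,V)$. Along the subsequence,
$$\limsup_n|\mathcal L(h_{m_n})-F(Bh)\nu|_1\le\epsilon.$$
Take images under $B$. Lower semicontinuity of $|\cdot|_1$ under weak convergence gives $|\mu-F\nu_B|_1\le\epsilon$. Finally, $|F(Bh)\nu-\nu|_1=|F\nu_B-\nu_B|_1$, and $\tilde\pi_n\to\nu$ in $L^1$. Hence $|\mathcal L(\theta_{m_n})-\pi_n|_1$ is asymptotically within $2\epsilon$ of $|\mu-\nu_B|_1$. Since $\epsilon$ is arbitrary, the lemma follows. □

**Theorem 4.5.** *Under Assumption 2.1, consider DA with $c\ge3$ or PX-DA with $c\ge4$. The following hold for almost every data sequence.*

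*(a) For $s\in\mathbb R$, let $m_n(s)=\lfloor n\log n/(2\lambda)+sn\rfloor$. Uniformly for $\theta$ in compact subsets of $\Theta$,*
$$\|P_n^{m_n(s)}(\theta,\cdot)-\pi_n\|_{\rm TV}\to2\Phi\big(\tfrac12e^{-\lambda s}|W(\varphi(\theta))|_V\big)-1.$$

*(b) We have $W(\varphi(\theta))\neq0$ for Lebesgue-almost every $\theta$. For each such $\theta$ and each $\epsilon\in(0,1)$, the first $m$ with $\|P_n^m(\theta,\cdot)-\pi_n\|_{\rm TV}\le\epsilon$ equals*
$$\frac{n\log n}{2\lambda}+\frac n\lambda\log\frac{|W(\varphi(\theta))|_V}{2\,\Phi^{-1}((1+\epsilon)/2)}+o(n).$$

*(c) For $h\in\mathbb R^d$ and $t>0$,*
$$\|P_n^{\lfloor nt\rfloor}(\hat\theta+h/\sqrt n,\cdot)-\pi_n\|_{\rm TV}\to\|N(e^{-At}Bh,V_t)-N(0,V)\|_{\rm TV}.$$

*Proof.* Part (c) follows from Proposition 3.3 and Lemma 4.4, with $t_0=t/2$.

For (a), by continuity of $W$ it suffices to treat initial values that converge to some $\theta\in\Theta$. Write $W=W(\varphi(\theta))$ and $m'=\lfloor n\log n/(3\lambda)\rfloor$. Since $\delta_n=o(n^{-1/3})$, Lemmas 2.3 and 3.2 show that, with probability at least $1-n^{-1/6}$,
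$$|\theta_{m'}-\hat\theta|\le Cn^{-1/3},\qquad Bh_{m'}=n^{1/6}(W+o(1)),$$
with a deterministic bound on the $o(1)$ term.

We apply Proposition 3.3 from time $m'$. For $m\in[m_n(s)-n,\,m_n(s)]$ we have $e^{-\lambda(m-m')/n}\le Cn^{-1/6}$, so part (a) of that proposition gives (4.4) with $t_0=1$. Since $AW=\lambda W$ and $\|e^{-At}\|_V=e^{-\lambda t}$, part (b) gives
$$Bh_{m_n(s)}\Rightarrow N(e^{-\lambda s}W,V).$$
Now apply Lemma 4.4 and the identity $\|N(a,V)-N(0,V)\|_{\rm TV}=2\Phi(|a|_V/2)-1$. This proves (a).

The first assertion of (b) follows from Lemma 2.3. The second follows from (a), because the distance is non-increasing in $m$ and its limit is continuous and strictly decreasing in $s$. □

### 4.3. An example

**Example 4.6.** Let $p=1$ and $x\equiv1$. Put $F_j=\mathbb P(y\le j)$ and $\rho_j=\Phi'(\Phi^{-1}(F_j))$ for $1\le j\le c-1$. The model is a reparametrized multinomial model, with $\alpha_j^*=\Phi^{-1}(F_j)-\Phi^{-1}(F_1)$. By the delta method, $(H^{-1})_{\alpha\alpha}$ is the covariance matrix of
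$$\big(\mathbb B(F_j)/\rho_j-\mathbb B(F_1)/\rho_1\big)_{2\le j\le c-1},$$
where $\mathbb B$ is a Brownian bridge.

For three equally likely categories, $\rho_1=\rho_2$ and this variance is $2/(9\rho_2^2)$. So (4.3) gives $\lambda^{\rm DA}=9/4$.

For four equally likely categories, $\alpha^*$ is proportional to $(1,2)$. Evaluating (4.3) gives $\lambda_1^{\rm DA}\approx1.26$ and $\lambda_2^{\rm DA}\approx5.98$. Its value at $s=(2,-1)$ is $\lambda^{\rm PX}\approx5.23$. In this example, parameter expansion asymptotically divides both the relaxation time and the cutoff time by about $4.2$.

## 5. Final remark

Local degeneracy in this model has two separate costs. A stationary run loses a factor of order $n$ in efficiency for the slow coordinates, with the constant given by Corollary 4.2. A generic fixed initial value needs, in addition, a burn-in of $(2\lambda)^{-1}n\log n$ iterations. By Theorem 4.5(c), starting at the maximum likelihood estimator removes the logarithm. For $c\ge4$, parameter expansion changes only the constants.

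All our limits are for fixed $p$ and $c$. Theorem 4.1 concerns the chain on the whole parameter space, whereas Theorem 4.5(a) is uniform only over compact sets of initial values. We do not treat a growing number of categories, or initial values that approach the boundary or infinity as $n\to\infty$.

## Appendix A. Likelihood estimates

We prove Lemma 2.2. Let $\varepsilon$ be standard normal restricted to an interval $(l,r)\neq\mathbb R$, with density $q$ and mean $\mu$. Terms at an infinite endpoint are read as zero. Since $q'(t)=-tq(t)$, integration by parts gives
$$\begin{gathered}\mu=q(l)-q(r),\qquad\mathbb E\varepsilon^2=1+lq(l)-rq(r),\\ 1-\operatorname{Var}\varepsilon=(\mu-l)q(l)+(r-\mu)q(r)>0.\end{gathered}\tag{A.1}$$

The oscillation of $q$ on $(l,r)$ is at most $\int|q'|=\mathbb E|\varepsilon|$. The variable $|\varepsilon|-\operatorname{dist}(0,[l,r])$ is stochastically dominated by the absolute value of a standard normal variable. Hence $\mathbb E|\varepsilon|\le1+\operatorname{dist}(0,[l,r])$. The average of $q$ is $1/(r-l)$ on a bounded interval, and its infimum is zero on a half-line. As $x$ is bounded, (d) follows.

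By direct differentiation and (A.1), minus the Hessian of $\log\{\Phi(r)-\Phi(l)\}$ is the quadratic form
$$(\mu-l)q(l)\,\dot l^2+(r-\mu)q(r)\,\dot r^2+q(l)q(r)(\dot r-\dot l)^2 .$$
It is positive definite in the finite endpoints, so $L_n$ and $L$ are concave. The function $L$ is smooth because $x$ is bounded. By Assumption 2.1, a null direction of $\nabla^2L$ satisfies $\dot\alpha_j+\dot\beta^\top x=0$ almost surely for $1\le j\le c-1$, where $\dot\alpha_1=0$. Such a direction is zero, so $\nabla^2L$ is negative definite.

Next let
$$D(\theta;x,y)=\max\{\alpha_{y-1}+\beta^\top x,\ -\alpha_y-\beta^\top x,\ 0\}.$$
The Gaussian tail bound gives $\ell\le-D^2/2$. On the closed cone $\overline\Theta$, the function $D$ is Lipschitz and positively homogeneous in $\theta$. If $\mathbb ED^2=0$, then again $\alpha_j+\beta^\top x=0$ almost surely for $1\le j\le c-1$, so $\theta=0$. The uniform law of large numbers on the unit sphere of $\overline\Theta$ now gives, for large $n$,
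$$\max\{L(\theta),L_n(\theta)\}\le-\kappa|\theta|^2\qquad(\theta\in\Theta).\tag{A.2}$$
Also $L(\theta)\le\mathbb P(y=j)\log w_j$ for $2\le j\le c-1$. Thus the superlevel sets of $L$ are compact in $\Theta$.

On a compact set, the summands in (a) and all their derivatives are bounded. Hoeffding's inequality on a net of mesh $1/n$, followed by the Borel–Cantelli lemma, proves (a).

By (a), the Hessian of $L_n$ is uniformly negative definite on a fixed ball around $\theta^*$, and $\nabla L_n(\theta^*)=O(\delta_n)$. This gives a maximizer $\hat\theta=\theta^*+O(\delta_n)$, and the inequality in (b) near $\hat\theta$. Concavity extends the inequality to any bounded range of $|\theta-\hat\theta|$, and (A.2) gives it for large $|\theta|$.

Finally, $\tilde\pi_n(h)$ is proportional to
$$\exp\{nL_n(\theta)-nL_n(\hat\theta)-|\theta|^2/2\},\qquad\theta=\hat\theta+h/\sqrt n\in\Theta.$$
By (b), this is at most $e^{-\kappa|h|^2}$. By Taylor's formula, it is at least $\kappa e^{-C|h|^2}$ for $|h|\le\kappa\sqrt n$, and it converges locally uniformly to a constant multiple of $e^{-h^\top Hh/2}$. Dominated convergence proves (c). □
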